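# OPTIMAL STRONG APPROXIMATION OF COVARIANCE AND SPECTRAL DENSITY ESTIMATES FOR NONSTATIONARY VECTOR PROCESSES

Claude

*Autonomous unpublished manuscript*

Local estimates of the autocovariances and the spectral density of a series of length $T$ are indexed by time, lag, frequency and two bandwidths. We couple all of them at once with a single Gaussian field. The process may be nonlinear, arbitrarily nonstationary and of growing dimension. Only $q>4$ moments and polynomial decay of the functional dependence measure are assumed. In fixed dimension, on a scale where the field has size $T^{1/2}$, the error is $T^{1/6}+T^{2/q}$ up to logarithms, and this rate is optimal. The exponent $1/6$ is caused by skewness and is present even for bounded i.i.d. data. It disappears for sign-symmetric processes and for whole-sample estimates. We also give a multiplier bootstrap whose confidence regions hold simultaneously over time, frequency, matrix entries and bandwidths.

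*MSC2020 subject classifications.* Primary 62M15, 60F17; secondary 62M10.

*Key words and phrases.* Locally stationary processes, strong approximation, empirical spectral process, Stein's method, simultaneous inference.

## 1. Introduction

The second-order structure of a nonstationary series is usually estimated from lagged products in a moving window; see Dahlhaus (1997). For high-dimensional locally stationary processes, Zhang and Wu (2021) proved uniform convergence rates for such estimates under the functional dependence measure of Wu (2005). They left open the distribution theory needed for tests and simultaneous confidence bands.

Parts of such a theory are known, of which the following are closest to this paper.

- For stationary series, Liu and Wu (2010) obtained a Gumbel limit for the largest deviation of a lag window estimate. Kreiss, Leucht and Paparoditis (2024) gave a Gaussian approximation for it.
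- Chang, Jiang, McElroy and Shao (2022) treated maxima over very many cross-spectra of a stationary, sub-Gaussian, exponentially mixing process.
- Yang and Zhou (2022) proved a Gumbel limit on a time-frequency grid for scalar locally stationary processes with geometrically decaying dependence.

Each of these concerns a maximum statistic at one deterministic choice of bandwidths. The functional limit theorems of Klüppelberg and Mikosch (1996) and Dahlhaus and Polonik (2009) cover many statistics of linear processes. They give no coupling rate, and so do not determine the joint law of estimates with shrinking bandwidths.

For means, such restrictions are removed by the strong approximation of Komlós, Major and Tusnády (1975, 1976). It has been extended to dependent data by Berkes, Liu and Wu (2014), Karmakar and Wu (2020), Mies and Steland (2023) and Bonnerjee, Karmakar and Wu (2024); see also the preprint arXiv:2612.25775. Applied to a fixed number of lags of a process with $q$ moments, the best of these results give the error $T^{2/q}$. Spectral analysis, however, involves all lags. Then both the dimension and the dependence range of the vector of products are of order $T$.

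This paper gives a strong approximation for the whole array of lagged products. As an illustration, consider the sequential integrated periodogram of a scalar series,
$$
Z_T(k,\lambda)=\mathbb E_0\,\frac1{2\pi}\int_0^\lambda\Big|\sum_{t\le k}X_te^{-\iota t\theta}\Big|^2d\theta,\qquad k\le T,\quad 0\le\lambda\le\pi, \tag{1.1}
$$
where $\mathbb E_0V=V-\mathbb EV$ and $\iota=\sqrt{-1}$. We show that $Z_T$ is uniformly within $T^{1/6}+T^{2/q}$ of a Gaussian field, up to logarithms, and that neither exponent can be lowered. Hence the Komlós–Major–Tusnády exponent is correct for $q\le12$, and further moments give no improvement. To our knowledge, the optimal rate for this field was not known even for i.i.d. observations.

Section 2 sets out the framework. Section 3 states the approximation, Section 4 the lower bounds and Section 5 the bootstrap. Section 6 contains the two main inequalities. All proofs are in the Appendix.

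We write $\|V\|_s=(\mathbb E|V|^s)^{1/s}$, where $|\cdot|$ is the Euclidean norm, and $\|M\|$ for the operator norm of a matrix. Throughout, $T\ge3$, $r=q/2$, and $L$ is the least even integer with $L\ge q\log T$. Constants $C$ depend only on the parameters $q$ and $\alpha$ below, unless stated otherwise. The relation $A\lesssim B$ means $A\le CL^cB$ for an absolute constant $c$. For a given seminorm, $\mathcal W$ denotes the Wasserstein distance, that is, the least expected seminorm of the difference over all couplings.

## 2. Nonstationary processes and their lagged products

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d., let $\mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$, and let
$$
X_t=(X_{t1},\ldots,X_{tp})^\top=G_t(\mathcal F_t),\qquad \mathbb EX_t=0,\qquad 1\le t\le T .
$$
Put $X_t=0$ for all other $t$. Locally stationary processes have $G_t=G(t/T,\cdot)$, but we need no regularity in $t$. Let $X_{tj,\{t-s\}}$ be $X_{tj}$ with $\varepsilon_{t-s}$ replaced by an independent copy. As in Zhang and Wu (2021), define
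$$
\delta_{s,q,j}=\max_t\|X_{tj}-X_{tj,\{t-s\}}\|_q,\qquad 
\Phi_{q,\alpha}=\max_j\sup_{m\ge0}(m+1)^\alpha\sum_{s\ge m}\delta_{s,q,j}.
$$
Our standing assumption is
$$
q>4,\qquad \alpha\ge1,\qquad \Phi_{q,\alpha}\le1. \tag{2.1}
$$
The last inequality only fixes the scale: in general, the upper bounds are multiplied by $\Phi_{q,\alpha}^2$. We assume no lower bound on any variance or spectral density, and nothing about dependence between coordinates.

The process is *sign-symmetric* if there is a map $\varsigma$ that preserves the law of $\varepsilon_0$ and satisfies $G_t(\ldots,\varsigma\varepsilon_{t-1},\varsigma\varepsilon_t)=-G_t(\mathcal F_t)$ for all $t$.

**EXAMPLE 2.1.** Time-varying vector linear processes with polynomially decaying coefficients, and contractive nonlinear autoregressions, have finite $\Phi_{q,\alpha}$; see Example 2.2 and Remark 2 of Zhang and Wu (2021). Linear processes and GARCH processes with symmetric innovations are sign-symmetric.

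Let $\mathcal E\subset\{1,\ldots,p\}^2$ be a symmetric set of $d\le T$ pairs. For the full matrix, $d=p^2$. The object of study is the array
$$
Y^{ij}_{t,h}=\mathbb E_0(X_{t-h,i}X_{tj}),\qquad (i,j)\in\mathcal E,\quad 1\le t\le T,\quad 0\le h<T .
$$
A *tile* $\tau=(i,j,I,H,\theta)$ consists of a pair in $\mathcal E$, an interval $I$ of times, an interval $H$ of lags and a frequency $\theta$. Put $\bar H=1+\max H$. For any array $x$ with the same indices as $Y$, let
$$
x(\tau)=\frac1{\sqrt{|I||H|}}\sum_{t\in I}\sum_{h\in H}x^{ij}_{t,h}e^{-\iota h\theta},\qquad n(\tau)=\frac{|I|}{\bar H}.
$$
The variables $Y(\tau)$ have bounded variance, by Lemma 6.1 below, and $n(\tau)$ is an effective sample size. For $1\le n\le T$ define the norm
$$
|x|_{(n)}=\sup_\tau\sqrt{n(\tau)\wedge n}\;|x(\tau)| .
$$

These norms control the usual estimates. For a window $I$ of length $M$, and an even kernel $K$ of bounded variation, let
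$$
\hat\Gamma_h(I)=\frac1M\sum_{t\in I}X_{t-h}X_t^\top,\qquad 
\hat F(I,m,\theta)=\frac1{2\pi}\sum_{|h|<m}K(h/m)\hat\Gamma_h(I)e^{-\iota h\theta},
$$
where $\hat\Gamma_{-h}=\hat\Gamma_h^\top$. Apart from end conventions, these are the estimates of Zhang and Wu (2021); we keep all $M$ products at each lag. The centered estimates are linear in $Y$. Denote the same linear maps applied to $x$ by $\Gamma_h^x$ and $F^x$, and let $|\cdot|_\infty$ be the maximum over $\mathcal E$. The definition of the norm and summation by parts give
$$
\sqrt M\max_{0\le h<m}|\Gamma^x_h(I)|_\infty+\sqrt{\frac Mm}\,|F^x(I,m,\theta)|_\infty\le \frac{C_K\,|x|_{(n)}}{\sqrt{n\wedge (M/m)}} . \tag{2.2}
$$
Similarly, for $p=1$ the field (1.1) equals $Z^Y$, where
$$
Z^x(k,\lambda)=\frac1{2\pi}\sum_{t\le k}\Big\{\lambda x_{t,0}+2\sum_{h\ge1}\frac{\sin h\lambda}{h}x_{t,h}\Big\},\qquad \sup_{k,\lambda}|Z^x|\le CL\,|x|_{(T)} .
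$$

## 3. Strong approximation of the estimates

In this section $W$ is a centered Gaussian array with the same covariances as $Y$. The coupling may depend on $n$.

**THEOREM 3.1.** *Assume (2.1) and let $1\le n\le T$. There is a coupling of $Y$ and $W$ such that*
$$
\mathbb E|Y-W|_{(n)}\lesssim \min\{d^{1/3}T^{1/6},\,(dn)^{1/4}\}+d^{1/2}T^{2/q}. \tag{3.1}
$$

**THEOREM 3.2.** *Assume (2.1).*

(i) *If the process is sign-symmetric, there is a coupling such that*
$$
\mathbb E|Y-W|_{(T)}\lesssim d^{1/2}\{(T/d)^{1/(4\alpha+2)}+T^{2/q}\}. \tag{3.2}
$$

(ii) *Without symmetry, (3.2) holds if the supremum defining the norm is restricted to tiles with $I=\{1,\ldots,T\}$.*

The next result follows at once from (2.2) and (3.1). Its constants also depend on $K$.

**COROLLARY 3.3.** *Under the coupling of Theorem 3.1 with $n=T$,*
$$
\mathbb E\sup_{I,m,\theta}\frac{|I|}{m}\,|\hat F-\mathbb E\hat F-F^W|_\infty\lesssim d^{1/3}T^{1/6}+d^{1/2}T^{2/q}.
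$$
*Under the coupling for general $n$, with the supremum taken over all $I$, $m$, $\theta$ and $0\le h<m$ such that $|I|/m\ge n$,*
$$
\mathbb E\sup\Big\{\sqrt{|I|}\,|\hat\Gamma_h-\mathbb E\hat\Gamma_h-\Gamma^W_h|_\infty+\sqrt{\tfrac{|I|}m}\,|\hat F-\mathbb E\hat F-F^W|_\infty\Big\}
\lesssim\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2}T^{2/q}. \tag{3.3}
$$

*Effect of the bandwidths.* The bound (3.3) tends to zero once $M/m$ exceeds $dT^{4/q}$ by a suitable power of $\log T$. One Gaussian field serves all such bandwidths, so they may be chosen from the data.

*Effect of the moments.* For fixed $p$, the stochastic error bound of Zhang and Wu (2021) is $\sqrt{m/M}+T^{2/q}m/M$, up to logarithms. Its first term dominates when $M/m\gg T^{4/q}$. By (3.3), the estimates are jointly approximately Gaussian throughout that range, again up to logarithms.

*Effect of symmetry.* For fixed $d$ and $\alpha\ge(q-4)/8$, the bound (3.2) is of order $T^{2/q}$. Part (ii) is then a Komlós–Major–Tusnády theorem, up to logarithms, for the classical empirical spectral process.

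## 4. Lower bounds

**THEOREM 4.1.**

(i) *Let $X_t$ be real and i.i.d., with $\mathbb EX_1=0$, $\mathbb EX_1^3\ne0$ and $\mathbb EX_1^8<\infty$. There is $c>0$, depending on their law, such that for all large $T$, every Gaussian array $W$ and every coupling,*
$$
\mathbb E|Y-W|_{(T)}\ge cT^{1/6},\qquad \mathbb E\sup_{k,\lambda}|Z^Y-Z^W|\ge cT^{1/6}.
$$

(ii) *For all large $T$, there is a symmetric i.i.d. sequence satisfying (2.1) for which these two bounds hold with $T^{2/q}$ in place of $T^{1/6}$. Whole-sample statistics already force this.*

(iii) *Let $p$ be a power of two and $d=p^2$. There is a bounded symmetric i.i.d. sequence satisfying (2.1) with the following property. Let $I=\{1,\ldots,M\}$ and $H=\{1,\ldots,m\}$, where $2m\le M\le T$ and $d\ge C(M/m)\log(2p)$. If $W$ is centered Gaussian with the covariances of $Y$, then every coupling has*
$$
\mathbb E\sup_{i,j,\theta}|(Y-W)(i,j,I,H,\theta)|\ge c.
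$$

Parts (i) and (ii) show that, in fixed dimension, the optimal exponent over the class (2.1) is exactly $\max(1/6,2/q)$. Part (iii) shows that the dimension range in (3.3) is sharp, apart from the factor $T^{4/q}$ and logarithms. Approximations for a single maximum can allow far larger $p$, but a coupling of the whole field cannot.

The source of the exponent $1/6$ is easiest to see for a skewed two-point law. There $X_t^2$ is an affine function of $X_t$, so the local variance estimates reveal the local sums of the data. The Bartlett estimate at frequency zero is a sum of squares of those local sums. Thus one coordinate of the field is a quadratic function of others, and a Gaussian field cannot imitate such a relation closely.

## 5. Simultaneous inference

The covariance of $W$ is unknown, so applications need a data-based substitute. Let $\ell$ be a power of two and put $k(t)=\lceil t/\ell\rceil$. Let $g_{k,k'}$ be independent standard normal variables, independent of the data, and define
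$$
Y^{*ij}_{t,h}=g_{k(t-h),k(t)}\,X_{t-h,i}X_{tj}\,\mathbf 1\{k(t)-k(t-h)\ge4\}.
$$
There is one multiplier for each pair of blocks. Multipliers indexed by tuples were used for incomplete $U$-statistics by Chen and Kato (2019). No centering or pilot estimate is needed. Let
$$
|x|_{n,m_0}=\sup\{|x(\tau)|:\ n(\tau)\ge n,\ |H|\ge m_0\}.
$$

**THEOREM 5.1.** *Assume (2.1), $n\le T$ and $T^{4/q}\le\ell\le m_0\wedge(n/d)$. For the seminorm $|\cdot|_{n,m_0}$,*
$$
\rho_T:=\mathbb E\,\mathcal W\{\mathcal L(Y^*\mid X),\mathcal L(Y)\}\lesssim\sqrt{\frac{\ell}{m_0}}+\sqrt{\frac{d\ell}{n}}+\frac{T^{2/q}}{\sqrt\ell}. \tag{5.1}
$$

**COROLLARY 5.2.** *Let $\phi$ be any 1-Lipschitz functional for $|\cdot|_{n,m_0}$, and let $\hat c$ be the conditional $(1-\gamma)$-quantile of $\phi(Y^*)$. For every $\epsilon>0$,*
$$
\mathbb P\{\phi(Y)\le\hat c+\epsilon\}\ge1-\gamma-2\sqrt{\rho_T/\epsilon},\qquad
\mathbb P\{\phi(Y)<\hat c-\epsilon\}\le1-\gamma+2\sqrt{\rho_T/\epsilon}.
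$$

*Confidence regions.* Take $\phi(x)=\sup\sqrt{|I|/m}\,|F^x(I,m,\theta)|_\infty$, over all $\theta$, $m\ge2m_0$ and $|I|\ge nm$. This functional is $C_K$-Lipschitz. To see this, sum by parts and write each lag range $[0,m')$ with $m'<m_0$ as $[0,m)\setminus[m',m)$.

If $m_0\wedge(n/d)\ge T^{4/q+c}$ for some $c>0$, then $\ell$ can be chosen so that $\rho_T$ is polynomially small. With $\epsilon=1/\log T$, the discs with centers $\hat F_{ij}(I,m,\theta)$ and radii $(\hat c+\epsilon)\sqrt{m/|I|}$ then cover all the values $\mathbb E\hat F_{ij}(I,m,\theta)$ with probability at least $1-\gamma-o(1)$. Passing to the time-varying spectral density requires a deterministic bias bound, of the kind in Corollary 4.4 of Zhang and Wu (2021).

## 6. Nagaev-type and coupling inequalities

Say that $V$ has *type* $(\sigma,\mu)$ if $\|V\|_2\le C\sigma$ and $V=V'+V''$, where
$$
\|V'\|_L\le CL(\sigma+\mu),\qquad \|V''\|_r\le C\mu .
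$$
Let $\tilde X_t=\mathbb E(X_t\mid\varepsilon_{t-\ell+1},\ldots,\varepsilon_t)$, and let $\tilde Y$ be the array of its centered products. The first result is a variant of the inequalities in Section 6 of Zhang and Wu (2021).

**LEMMA 6.1.** *Assume (2.1), and let all coefficients have modulus at most one.*

(i) *The sum $\sum_{t\in I}\sum_{h\in H}c_hY^{ij}_{t,h}$ has type $(\sqrt{|I||H|},\,|I|^{1/r}|H|^{1-1/r})$. The same holds for $\tilde Y$. For $Y-\tilde Y$, the first parameter may be multiplied by $\ell^{-\alpha}(\bar H\wedge\ell)^{1/2}$.*

(ii) *The sum $\sum_{t\in I}c_t\tilde X_{ti}$ has type $(\sqrt{|I|},|I|^{1/q})$, with $q$ in place of $r$ in the definition. Also $\|\sum_tz_t\tilde X_{ti}\|_2\le|z|$ for every $z$.*

For the second result, let $U\in\mathbb R^{d_0}$ be a bounded centered function of independent variables $\eta=(\eta_0,\ldots,\eta_N)$, with covariance $\Sigma$. Let $\Delta_k$ be the change in $U$ when $\eta_k$ is replaced by an independent copy $\eta_k'$, and let $\Delta$ be the matrix with these columns. For $\beta>0$ put
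$$
\hat\Sigma=\tfrac12\mathbb E(\Delta\Delta^\top\mid\eta),\qquad B=(\Sigma+\beta^2\mathrm{Id})^{-1/2}.
$$
Let $\Lambda\succeq\mathrm{Id}$ be a diagonal matrix commuting with $\Sigma$. Let $\mathcal A$ be a finite set of eigenvectors of $\Lambda$ of length at most one, and use the seminorm $|x|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top x|$. Suppose that $d_0$, $|\mathcal A|$ and $\|\Sigma\|/\beta^2$ are at most $T^C$.

**PROPOSITION 6.2.** *Suppose that*

(a) *$\sum_k\mathbb E(\Delta_k\mid\eta)=-\Lambda U$, and $|\Delta_k|\le\beta$ for all $k$;*

(b) *$\mathbb E\|B\Delta\|^2\lesssim1$;*

(c) *$\hat\Sigma-\mathbb E\hat\Sigma=Q+R+R^\top$, where $\|Qa\|_L\lesssim\beta(|\Sigma^{1/2}a|+\beta|a|)$ for all $a\in\mathbb R^{d_0}$.*

*Then, for every orthogonal projection $P$,*
$$
\mathcal W\{\mathcal L(U),N(0,\Sigma)\}\lesssim\beta+\max_{a\in\mathcal A}\|BPR^\top a\|_L+\beta^{-1}\max_{a\in\mathcal A}\|R(\mathrm{Id}-P)a\|_L . \tag{6.1}
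$$
*Moreover, if $\Sigma+Q$ is any random covariance matrix with $Q$ satisfying the bound in* (c)*, then*
$$
\mathbb E\,\mathcal W\{N(0,\Sigma+Q),N(0,\Sigma)\}\lesssim\beta. \tag{6.2}
$$

The proof uses Stein's exchangeable pairs with Ornstein–Uhlenbeck smoothing, following Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). Chatterjee (2012) used Stein's method for strong approximation, and Eldan, Mikulincer and Zhai (2020) obtained Euclidean couplings without a lower bound on the covariance. Here the directions are ordered by variance, and Gaussian integration by parts is always applied to the direction of larger variance. In our application, $R$ carries the effect of skewness.

## 7. Concluding remarks

The local second-order estimates of a general nonstationary process admit a joint Gaussian coupling, with exact error exponent $\max(1/6,2/q)$ in fixed dimension. Several refinements remain open. We have not optimized the logarithms or treated $\alpha<1$. We do not claim that the powers of $d$, the term $(dn)^{1/4}$ or the dependence term in (3.2) are sharp. The bootstrap covers spectral estimates but not individual short-lag autocovariances, whose variances involve fourth cumulants.

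## APPENDIX A: PROOFS FOR SECTION 6

We repeatedly use two facts about at most $T^C$ variables $V_k$. In general, $\mathbb E\max_k|V_k|\le C\max_k\|V_k\|_L$. If they are centered Gaussian, $\mathbb E\max_k|V_k|\le C\sqrt L\max_k\|V_k\|_2$.

**PROOF OF LEMMA 6.1.** Types add under summation. A sum of independent centered variables $\zeta_k$ has type $(\sigma,\mu)$ with $\sigma^2=\sum\mathbb E|\zeta_k|^2$ and $\mu^r=\sum\mathbb E|\zeta_k|^r$. To see this, truncate each $\zeta_k$ at $\mu$ and center. Apply Bernstein's inequality to the bounded parts and Rosenthal's inequality to the remainders, whose total variance is at most $\mu^2$.

Put $\delta_s=\delta_{s,q,i}+\delta_{s,q,j}$. By (2.1),
$$
\sum_s(s+1)^{1-1/r}\delta_s\le C,\qquad \sum_{s\ge\ell}(s+1)^{1/2}\delta_s\le C\ell^{1/2-\alpha}.
$$
Let
$$
D^i_{t,s}=\mathbb E(X_{ti}\mid\varepsilon_{t-s},\ldots,\varepsilon_t)-\mathbb E(X_{ti}\mid\varepsilon_{t-s+1},\ldots,\varepsilon_t).
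$$
Then $\|D^i_{t,s}\|_q\le\delta_{s,q,i}$, $X_{ti}=\sum_{s\ge0}D^i_{t,s}$ and $\tilde X_{ti}=\sum_{s<\ell}D^i_{t,s}$. For fixed $s$, these are reverse martingale differences indexed by their starting point $t-s$.

Fix $s,s'$. For arbitrary coefficients,
$$
\Big\|\sum_{t}\sum_{h\ne s'-s}c_{t,h}D^i_{t-h,s}D^j_{t,s'}\Big\|_r\le C\delta_s\delta_{s'}\Big(\sum_{t,h}|c_{t,h}|^2\Big)^{1/2}. \tag{A.1}
$$
Indeed, the two factors have different starting points. Split the sum according to which factor starts first. Apply Burkholder's inequality in the earlier starting point, then Hölder's inequality, then Burkholder's inequality in the later one.

Cut $I$ into consecutive pieces of length $n_0=|H|+s+s'$, the last possibly shorter. The sum over one piece involves innovations from two intervals of length at most $2n_0$. It therefore shares innovations with boundedly many other pieces, and the pieces split into boundedly many independent families. Since $n_0\le|H|(s+1)(s'+1)$, (A.1) shows that the terms with $h\ne s'-s$ have type
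$$
\delta_s\delta_{s'}\big(\sqrt{|I||H|},\ \sqrt{(s+1)(s'+1)}\,|I|^{1/r}|H|^{1-1/r}\big).
$$
If $h=s'-s\in H$, the product depends only on $\varepsilon_{t-s'},\ldots,\varepsilon_t$. Splitting $t$ into residue classes modulo $s'+1$ shows that the centered sum of these diagonal terms has type
$$
\delta_s\delta_{s'}\big(\sqrt{(s'+1)|I|},\ (s'+1)^{1-1/r}|I|^{1/r}\big). \tag{A.2}
$$
Summing over $s,s'$ proves (i) for $Y$ and $\tilde Y$.

For $Y-\tilde Y$, only $s\vee s'\ge\ell$ occurs. Off the diagonal this gains the factor $\ell^{-\alpha}$ in the first parameter. On the diagonal $s'\ge\ell$, so the first parameters sum to at most $C\sqrt{|I|}\,\ell^{1/2-\alpha}$. They also sum to at most $C\sqrt{|I|\bar H}\,\ell^{-\alpha}$, because $s'+1\le(s+1)\bar H$.

For (ii), apply Burkholder's inequality to $\sum_tc_tD^i_{t,s}$ on pieces of length $s+1$. This gives type $\delta_s(\sqrt{|I|},\sqrt{s+1}\,|I|^{1/q})$, which is summable in $s$. The last assertion follows from orthogonality for each fixed $s$. ∎

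**PROOF OF PROPOSITION 6.2.** By Kantorovich duality, it suffices to compare expectations of a function $f$ that is 1-Lipschitz for $|\cdot|_{\mathcal A}$. Let $Z$ be standard normal in $\mathbb R^{d_0}$, and put $\sigma^2=L\beta^2$. For $t\ge0$ define
$$
\Theta_t=\{\sigma^2\mathrm{Id}+(\mathrm{Id}-e^{-2t\Lambda})\Sigma\}^{1/2},\qquad f_t(x)=\mathbb Ef(e^{-t\Lambda}x+\Theta_tZ).
$$
Adding $\sigma Z$ to either law costs at most $C\sigma\sqrt L\lesssim\beta$. So it is enough to bound $\int_0^\infty|\mathbb E\,\partial_tf_t(U)|\,dt$, where
$$
\partial_tf_t=\langle\Lambda\Sigma,\nabla^2f_t\rangle-\langle\Lambda x,\nabla f_t\rangle .
$$
Exchangeability and (a) give $\mathbb E\hat\Sigma=\Lambda\Sigma$. Expanding the identity $\sum_k\mathbb E\{f_t(U+\Delta_k)-f_t(U)\}=0$ yields
$$
\mathbb E\,\partial_tf_t(U)=-\mathbb E\langle Q+2R,\nabla^2f_t(U)\rangle-\mathbb E\sum_k g(\Delta_k), \tag{A.3}
$$
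where $g(y)$ is $f_t(U+y)$ minus its second-order Taylor polynomial at $U$.

Put $B_t=\Theta_t^{-1}e^{-t\Lambda}$ and $\bar t=t\wedge1$. All these matrices commute, and $B_t^2\preceq(\sigma^2\mathrm{Id}+\bar t\Sigma)^{-1}$. In particular,
$$
|B_tx|\le\bar t^{-1/2}|Bx|,\qquad |B_tx|\le|x|/\sigma. \tag{A.4}
$$
A Gaussian change of measure gives
$$
\nabla f_t(x+y)=e^{-t\Lambda}\,\mathbb E\big[\nabla f(e^{-t\Lambda}x+\Theta_tZ)\exp\{\langle B_ty,Z\rangle-|B_ty|^2/2\}\big]. \tag{A.5}
$$
Also $|\langle\nabla f,e^{-t\Lambda}v\rangle|\le e^{-t}|v|_{\mathcal A}$. Differentiating (A.5) at $y=0$, we get, for every matrix $M$ and every $x$,
$$
|\langle M,\nabla^2f_t(x)\rangle|\le e^{-t}\,\mathbb E_Z|MB_tZ|_{\mathcal A}\le Ce^{-t}\sqrt L\max_{a\in\mathcal A}|B_tM^\top a| . \tag{A.6}
$$

*The term $R$.* Since the Hessian is symmetric, $R$ may be replaced by $RP+(\mathrm{Id}-P)R^\top$. Now (A.4) and (A.6), integrated over $t$, give the last two terms of (6.1).

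*The term $Q$.* Let $\lambda_j=2^j\sigma^2$. Let $P_0$ be the spectral projection of $\Sigma$ on $[0,\lambda_0]$, and $P_j$ the one on $(\lambda_{j-1},\lambda_j]$. Only indices $j\le CL$ occur. Write $P_{>j}=\sum_{i>j}P_i$. Then
$$
\|B_t(P_j+P_{>j})\|\le b_j:=\sqrt2\,(\sigma^2+\bar t\lambda_j)^{-1/2}.
$$
Both $Q$ and the Hessian are symmetric, so $Q$ may be replaced by $\sum_jP_jQ(P_j+2P_{>j})$. By (A.6) and (c), its contribution to (A.3) is at most
$$
Ce^{-t}\sqrt L\sum_jb_j\,\mathbb E\max_a|QP_ja|\lesssim e^{-t}\beta\sum_jb_j\sqrt{\lambda_j}\lesssim \beta e^{-t}\bar t^{-1/2}.
$$
The integral over $t$ is $\lesssim\beta$.

This also proves (6.2). Take $\Lambda=\mathrm{Id}$ and condition on $Q$. For $U\sim N(0,\Sigma+Q)$, Gaussian integration by parts gives (A.3) with only the term $Q$, and the bound (A.6) is uniform in $f$.

*The remainder.* Join $0$ to $\Delta_k$ by the segments $(P_{>j}+vP_j)\Delta_k$, $0\le v\le1$, taken in decreasing order of $j$. Let $\varphi(u)=e^{\langle u,Z\rangle-|u|^2/2}-1-\langle u,Z\rangle$. Integrating $\nabla g$ along this path and using (A.5) gives
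$$
\Big|\sum_kg(\Delta_k)\Big|\le e^{-t}\sum_j\int_0^1\mathbb E_Z\max_a\Big|\sum_kc_k\varphi(u_k)\Big|\,dv,
$$
where $c_k=a^\top P_j\Delta_k$ and $u_k=B_t(P_{>j}+vP_j)\Delta_k$.

Put $\Xi=\|B\Delta\|$. Then $|c|\le\Xi\sqrt{2\lambda_j}$ and $|u_k|\le b_j\beta\le\sqrt{2/L}$. By (A.4), the Gram matrix of the $u_k$ has norm at most $\Xi^2/\bar t$. For $m\ge2$, the component of $\sum_kc_k\varphi(u_k)$ in the $m$th Gaussian chaos has variance
$$
\frac1{m!}\sum_{k,l}c_kc_l\langle u_k,u_l\rangle^m\le\frac{|c|^2\,\Xi^2}{m!\,\bar t}\,(b_j\beta)^{2m-2}.
$$
Here we used Schur's bound $\|M\circ M'\|\le\|M\|\max_kM'_{kk}$ for entrywise products of positive semidefinite matrices. By hypercontractivity, the $L$-norm of this component is at most $L^{m/2}$ times its standard deviation. Summing over $m\ge2$, we obtain
$$
\Big|\sum_kg(\Delta_k)\Big|\le CL\beta\,\Xi^2e^{-t}\sum_j\{\bar t(2^{-j}+\bar t)\}^{-1/2}.
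$$
Finally, $\int_0^\infty e^{-t}\{\bar t(2^{-j}+\bar t)\}^{-1/2}dt\le C(1+j)$, and (b) completes the proof. ∎

## APPENDIX B: PROOF OF THEOREMS 3.1 AND 3.2

Fix a power of two $\ell$ with $T^{4/q}\le\ell\le2T$. It is chosen in Step 7.

**Step 1: reduction to finitely many tiles.** We have $|x|_{(n)}=\sup_\tau|x[\tau]|$, where
$$
x[\tau]=\frac1\omega\sum_{t\in I}\sum_{h\in H}x^{ij}_{t,h}e^{-\iota h\theta},\qquad \omega=\{|H|(\bar H\vee|I|/n)\}^{1/2}.
$$
The weight $\omega$ increases with $I$ and $H$ under inclusion. Call a tile *elementary* if $I-1$ and $H$ are dyadic intervals of integers and $\theta$ is one of $8|H|$ equally spaced frequencies. Every interval is a disjoint union of at most $CL$ dyadic ones. By Bernstein's inequality for trigonometric polynomials, the supremum over $\theta$ is at most twice the maximum over the grid. Hence $|x|_{(n)}\le CL^2\max|x[\tau]|$, with the maximum over elementary tiles.

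Let $\mu=|I|^{1/r}|H|^{1-1/r}$. Since $r>2$, summing over elementary tiles gives
$$
\sum_\tau(\mu/\omega)^r\le8d\sum_I|I|\sum_H(|H|/\bar H)^{r/2}\le CL^2dT .
$$
Also $(dT)^{1/r}\le\sqrt{d\ell}$. Lemma 6.1 therefore gives, over elementary tiles,
$$
\mathbb E\max_\tau|(Y-\tilde Y)[\tau]|+\mathbb E\max_{\tau:|I|<\ell}|\tilde Y[\tau]|\lesssim\sqrt{d\ell}+\ell^{-\alpha}\sqrt{T\wedge n\ell}. \tag{B.1}
$$
The standard deviations of these variables satisfy the same bound.

Let $U^0$ be the vector with coordinates
$$
(h+1)^{-1/2}\sum_{t\in I}\tilde Y^{ij}_{t,h},\qquad (i,j)\in\mathcal E,\quad 0\le h<T,\quad I-1\text{ dyadic},\ |I|\ge\ell . \tag{B.2}
$$
For an elementary tile with $|I|\ge\ell$, the real and imaginary parts of $\tilde Y[\tau]$ have the form $a^\top U^0$. Each such *test vector* $a$ involves only one pair $(i,j)$, and $|a|^2\le|H|\bar H/\omega^2\le1$. By Lemma 6.1,
$$
\|a^\top U^0\|_2\le C\sqrt n,\qquad \mathbb E|U^0|^2\lesssim dT. \tag{B.3}
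$$

**Step 2: blocks and truncation.** Let $J_k=\{(k-1)\ell+1,\ldots,k\ell\}$ and $\eta_k=(\varepsilon_t)_{t\in J_k}$, for $0\le k\le N=\lceil T/\ell\rceil$. The Hoeffding projections
$$
\Pi_S=\sum_{A\subset S}(-1)^{|S\setminus A|}\mathbb E(\,\cdot\mid\eta_A)
$$
are mutually orthogonal. Each has norm at most $2^{|S|}$ for every $\|\cdot\|_s$.

An *atom* is a set $\nu=\{k\}$ or $\{k,k+1\}$. The sequence $(\tilde X_{ti})_t$ is the sum over atoms of $\xi_{\nu,i}=(\Pi_\nu\tilde X_{ti})_t$. This component is supported on $J_k\cup J_{k+1}$, where $k=\min\nu$. We use two disjoint classes of sets.

- A set is *far* if it is the union of two atoms at distance at least 4. It determines these atoms.
- A nonempty set is *near* if it has at most four elements and consecutive elements differ by at most 3.

The product of components on disjoint atoms $\nu,\nu'$ lies in the range of $\Pi_{\nu\cup\nu'}$. Two intersecting atoms lie within three consecutive integers. Thus $U^0=\sum_SU^0_S$, where $U_S^0=\Pi_SU^0$ and $S$ is near or far. Near components involve only lags $h<6\ell$.

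If $S=\nu\cup\nu'$ is far and $\nu$ lies to the left, the $(i,j)$ part of $U^0_S$ is $\Psi(\xi_{\nu,i},\xi_{\nu',j})$, where
$$
\Psi(x,y)=\Big((h+1)^{-1/2}\sum_{t\in I}x_{t-h}y_t\Big)_{I,h}.
$$
Put $|x|_\sharp=\max_k\sup_\theta|\sum_{t\in J_k}x_te^{\iota t\theta}|$ and $\varrho=|\min\nu'-\min\nu|\ge4$. Suppose that $x,y$ have the supports associated with $\nu,\nu'$. Then only lags with $|h-\varrho\ell|<2\ell$ contribute, and at most $CL$ intervals $I$, each a union of blocks. Parseval's identity gives
$$
|\Psi(x,y)|^2\le\frac{CL}{\varrho\ell}\min\{|x|_\sharp^2|y|^2,\ |x|^2|y|_\sharp^2\}\le\frac{CL}{\varrho\ell}|x|_\sharp^2|y|_\sharp^2. \tag{B.4}
$$

Let $V$ be either $d^{-1/2}|U^0_S|$ for a near set $S$, or $|\xi_{\nu,i}|_\sharp$. We claim that $V\le V'+V''$ for nonnegative variables with $\|V'\|_L\lesssim\sqrt\ell$ and $\|V''\|_r\lesssim\ell^{1/r}$.

In the first case, only times in blocks within distance 2 of $S$ contribute, and each block lies in at most $CL$ intervals $I$. Apply Lemma 6.1(i) to each block and lag, apply $\Pi_S$, and use Minkowski's inequality with $\sum_h(h+1)^{-1}\le CL$. In the second case, apply Lemma 6.1(ii) at $8\ell$ frequencies. This even gives $\|V''\|_q\le C\ell^{2/q}$.

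We can therefore choose $\kappa$, with $\sqrt\ell\le\kappa\lesssim\sqrt\ell$, so that $\|2V'\|_L\le\kappa/e$ and $\|2V''\|_r\le\kappa\ell^{1/r-1/2}$. Since $\ell^{r/2}\ge T$,
$$
\mathbb E[V^2\mathbf 1\{V>\kappa\}]\le\kappa^2(e^{-L}+\ell^{1-r/2})\le2\kappa^2\ell/T. \tag{B.5}
$$
Define $\bar\xi_{\nu,i}=\Pi_\nu(\xi_{\nu,i}\mathbf 1\{|\xi_{\nu,i}|_\sharp\le\kappa\})$, so that $|\bar\xi_{\nu,i}|_\sharp\le4\kappa$. For near $S$, put $U_S=\Pi_S(U^0_S\mathbf 1\{|U^0_S|\le\sqrt d\,\kappa\})$. For far $S$, let $U_S$ have the parts $\Psi(\bar\xi_{\nu,i},\bar\xi_{\nu',j})$.

Put $\beta^2=CL^2d\kappa^4/\ell$ with $C$ large, so that $\sqrt{d\ell}\le\beta\lesssim\sqrt{d\ell}$. There are $O(T/\ell)$ near sets, and $O(T/\ell)$ far sets for each $\varrho$. Orthogonality, independence of separated atoms, (B.4) and (B.5) give
$$
\Big\|U^0-\sum_SU_S\Big\|_2\le\beta,\qquad \max_k\sum_{S\ni k}\gamma_S^2\le\beta^2,\quad\text{where }\gamma_S=\|U_S\|_\infty. \tag{B.6}
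$$
A lag determines $\varrho$ up to four values. This yields the following sparsity property.

> **(S)** For each coordinate and each $k$, that coordinate of $U_S$ vanishes identically for all but boundedly many $S\ni k$.

**Step 3: hypothesis (a).** Classify the sets $S$ by size and by whether they are near or far. Place the eight classes in eight separate copies of the coordinate space. From now on, $U=\sum_SU_S$ denotes the resulting long vector. Its covariance $\Sigma$ is block diagonal. Let $\Lambda$ multiply each copy by the size of its sets.

Let $\mathcal A$ consist of the test vectors, placed in any one copy. Each original linear functional is then a sum of eight functionals from $\mathcal A$. Degeneracy of the $U_S$ gives $\sum_k\mathbb E(\Delta_k\mid\eta)=-\Lambda U$. By (S), $|\Delta_k|^2\le C\sum_{S\ni k}\gamma_S^2$, and this is at most $\beta^2$ if the constant in $\beta$ is large enough.

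**Step 4: hypothesis (b).** We use three known inequalities. Let $M_k$ be independent matrices with dimensions at most $T^C$ and $\|M_k\|\le C$. Tropp (2016) gives
$$
\mathbb E\Big\|\sum M_k\Big\|\le C\Big\|\sum\mathbb EM_k\Big\|+CL\qquad\text{if all }M_k\succeq0, \tag{B.7}
$$
$$
\mathbb E\Big\|\sum M_k\Big\|^2\le CL\Big\{\Big\|\sum\mathbb EM_kM_k^\top\Big\|+\Big\|\sum\mathbb EM_k^\top M_k\Big\|+L\Big\}\qquad\text{if all }\mathbb EM_k=0. \tag{B.8}
$$
For independent $\zeta_x$ and kernels with values in a normed space, de la Peña (1992) gives
$$
\mathbb E\Big\|\sum_{x\ne y}f_{xy}(\zeta_x,\zeta_y)\Big\|^2\le C\,\mathbb E\Big\|\sum_{x\ne y}f_{xy}(\zeta_x,\zeta'_y)\Big\|^2, \tag{B.9}
$$
where $\zeta'$ is an independent copy of $\zeta$.

Write $\Delta_kU_S$ for the contribution of $S$ to $\Delta_k$. For $k\in S\cap S'$,
$$
\mathbb E[\Delta_kU_S(\Delta_kU_{S'})^\top]=2\,\mathbb E[U_SU_{S'}^\top].
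$$
Consider first the contribution of the near sets to $\Delta$. Within each residue class modulo 19, its columns are independent. They have length at most $C\beta$, and their second-moment matrices sum to at most $8\Sigma$. So (B.7) proves (b) for this part.

A term of the far part is $\Delta_kU_{\nu\cup\nu'}$, where $k\in\nu$. Split these terms into boundedly many classes by $|\nu|$, $|\nu'|$, $k-\min\nu$, and the residues of $\min\nu$ and $\min\nu'$ modulo 3. For each class, one of the three partitions of $\mathbb Z$ into consecutive triples cuts none of its atoms. Let $\zeta_x$ collect the pairs $(\eta_k,\eta_k')$ in triple $x$. After relabelling columns, the class contributes
$$
\sum_{x\ne y}v_{xy}(\zeta_x,\zeta_y)\,e_x^\top .
$$
Here $e_x$ is a coordinate vector, and $v_{xy}$ is either zero or a single term $\Delta_kU_S$. It is centered in its second argument. Write $\gamma_{xy}$ for the corresponding $\gamma_S$.

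Apply (B.9), condition on $\zeta$, and put $M_y=B\sum_xv_{xy}(\zeta_x,\zeta_y')e_x^\top$. These matrices are conditionally independent and centered. By (S),
$$
|M_yz|^2\le C\beta^{-2}\sum_xz_x^2\gamma_{xy}^2,
$$
so $\sum_yM_y^\top M_y\preceq C\,\mathrm{Id}$ by (B.6). Furthermore,
$$
\sum_y\mathbb E_{\zeta'}M_yM_y^\top=\sum_xB\Big(\sum_y\mathbb E_{\zeta'}v_{xy}v_{xy}^\top\Big)B .
$$
The right side is a sum of independent positive semidefinite matrices of bounded norm. Its mean is at most $CB\Sigma B\preceq C\,\mathrm{Id}$. Applying (B.8) conditionally and then (B.7) proves (b).

**Step 5: hypothesis (c).** We need a square function bound. For vectors $V_A$ in the range of $\Pi_A$, with $|A|\le7$,
$$
\Big\|\sum_AV_A\Big\|_L\lesssim\Big\|\Big(\sum_A|V_A|^2\Big)^{1/2}\Big\|_L . \tag{B.10}
$$
This is the standard randomization argument; see O'Donnell (2014, Section 10.4). For a fixed vector $x$, a centered $V$ and an independent random sign $\epsilon$, symmetrization gives $\|x+V\|_L\le\|x+2\epsilon V\|_L$. Apply this conditionally in each $\eta_k$, and then use Bonami's inequality for the resulting polynomial in the signs.

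Let $\mathbb E_k$ integrate out $\eta_k$. Then
$$
\hat\Sigma=\frac12\sum_{S,S'}\sum_{k\in S\cap S'}(\mathrm{Id}+\mathbb E_k)(U_SU_{S'}^\top).
$$
Consequently,
$$
\hat\Sigma-\mathbb E\hat\Sigma=\sum c_{A,S,S'}\,\Pi_A(U_SU_{S'}^\top),\qquad c_{A,S,S'}=\tfrac12\{|S\cap S'|+|(S\cap S')\setminus A|\}.
$$
The sum runs over triples with $A\neq\emptyset$, $S\cap S'\ne\emptyset$ and $S\triangle S'\subset A\subset S\cup S'$.

Let $R$ collect the triples with $\operatorname{dist}(A,S')\ge4$. Those with $\operatorname{dist}(A,S)\ge4$ then give $R^\top$, and no triple has both properties. Let $Q$ collect the remaining triples.

Write $Qa=\sum_AV_A$, grouping terms by $A$. Fix $A$ and a coordinate. By (S), only boundedly many sets $S$ within distance 3 of $A$ contribute to that coordinate, and then $S'\subset A\cup S$. The Cauchy–Schwarz and Jensen inequalities, with (B.6), give
$$
\sum_A|V_A|^2\le C\sum_{A,S,S'}|\Pi_A(U_S\,a^\top U_{S'})|^2\le C\beta^2\sum_{S'}\Omega_{S'},
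$$
where $\Omega_{S}=\sum_{A\subset S}\mathbb E\{(a^\top U_{S})^2\mid\eta_A\}$.

The sum $\Omega=\sum_S\Omega_S$ has mean at most $16a^\top\Sigma a$. The terms whose sets meet a given $S$ total at most $z=64\beta^2|a|^2$, and the other terms are jointly independent of $\Omega_S$. Thus
$$
\mathbb E\Omega^m\le\mathbb E\Omega\cdot\mathbb E(\Omega+z)^{m-1}.
$$
By induction, $\|\Omega\|_m\le\mathbb E\Omega+(m-1)z$. Taking $m=L/2$ and using (B.10) proves (c).

**Step 6: the matrix $R$.** In a triple belonging to $R$, the sets $A$ and $S'$ are disjoint, so $S'\subset S$ and $A=S\setminus S'$. Since they are at distance at least 4, the set $S$ is far, and $S'$ and $A$ are its two atoms. Hence
$$
Rb=\sum_{\nu'}V_{\nu'},\qquad V_{\nu'}=\sum_{\nu:\ \operatorname{dist}(\nu,\nu')\ge4}|\nu|\;\mathbb E\{U_{\nu\cup\nu'}\,b^\top U_\nu\mid\eta_{\nu'}\}.
$$
Put $x_{\nu,i}=\mathbb E(\bar\xi_{\nu,i}\,b^\top U_\nu)$. The $(i,j)$ part of the last conditional expectation is $\Psi(x_{\nu,i},\bar\xi_{\nu',j})$ or $\Psi(\bar\xi_{\nu',i},x_{\nu,j})$, according to the order of the atoms.

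By Lemma 6.1(ii), $\|z^\top\bar\xi_{\nu,i}\|_2\le\|z^\top\xi_{\nu,i}\|_2\le|z|$ for every $z$. Therefore $|x_{\nu,i}|\le\|b^\top U_\nu\|_2$. By (S) and the first inequality in (B.4),
$$
\sum_{\nu'}|V_{\nu'}^{ij}|^2\le C\sum_{\nu,\nu'}\frac{L\kappa^2}{\varrho\ell}\|b^\top U_\nu\|_2^2\lesssim b^\top\Sigma b .
$$
Now (B.10) gives, for every $b$,
$$
\|(Rb)^{ij}\|_L\lesssim|\Sigma^{1/2}b|,\qquad \|Rb\|_L\lesssim\sqrt d\,|\Sigma^{1/2}b| . \tag{B.11}
$$

Let $P$ be an orthogonal projection commuting with $\Sigma$. Then $|BPR^\top a|^2=\sum_u(a^\top RBu)^2$, where $u$ runs over an orthonormal basis of the range of $P$. Each $a\in\mathcal A$ involves one pair only, so (B.11) gives $\|BPR^\top a\|_L\lesssim\sqrt{\operatorname{rank}P}$. Proposition 6.2 now yields
$$
\mathcal W\{\mathcal L(U),N(0,\Sigma)\}\lesssim\sqrt{d\ell}+\sqrt{\operatorname{rank}P}+\beta^{-1}\max_a\|R(\mathrm{Id}-P)a\|_L . \tag{B.12}
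$$
By (B.11), the last term is $\lesssim\ell^{-1/2}\max_a|\Sigma^{1/2}(\mathrm{Id}-P)a|$.

**Step 7: conclusion.** Extend $W$ to a centered Gaussian family with the joint covariance of $(Y,\tilde Y,U)$. The errors in (B.1) and (B.6) have Gaussian counterparts with the same variances, so those obey the same bounds up to logarithms. A coupling of $U$ with its Gaussian counterpart extends to $(Y,W)$ through conditional distributions. Thus $\mathbb E|Y-W|_{(n)}$ is bounded, up to logarithms, by the sum of the right sides of (B.1) and (B.12).

*First bound in (3.1).* Let $P$ be the spectral projection of $\Sigma$ on $(\lambda,\infty)$, where $\lambda=\sqrt{dT\ell}$. By (B.3) and (B.6), $\operatorname{rank}P\le\operatorname{tr}\Sigma/\lambda\lesssim dT/\lambda$. Also $|\Sigma^{1/2}(\mathrm{Id}-P)a|\le\sqrt\lambda$. The total error is
$$
\lesssim\sqrt{d\ell}+\sqrt T/\ell+(dT/\ell)^{1/4}.
$$
Take $\ell\asymp(T/d)^{1/3}\vee T^{4/q}$.

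*Second bound in (3.1).* Let $P=0$. By (B.3) and (B.6), $|\Sigma^{1/2}a|\le C\sqrt n+\beta$. The total error is $\lesssim\sqrt{d\ell}+\sqrt{n/\ell}$. Take $\ell\asymp(n/d)^{1/2}\vee T^{4/q}$.

*Theorem 3.2(i).* The map $\varsigma$ commutes with all Hoeffding projections and leaves the truncation events unchanged. Hence $\bar\xi_{\nu,i}$ is odd and $U_\nu$ is even. So $x_{\nu,i}=0$ and $R=0$, and we take $P=0$.

*Theorem 3.2(ii).* Repeat the proof with the single interval $\{1,\ldots,T\}$ in place of the dyadic time intervals. Since $X_t=0$ for $t>T$, it acts as a union of blocks. Let $P$ project on the coordinates with $h<6\ell$ in the near copies. The other coordinates in those copies vanish. Thus $P$ commutes with $\Sigma$, $R(\mathrm{Id}-P)=0$ and $\operatorname{rank}P\le Cd\ell$.

In both parts of Theorem 3.2 the total error is $\lesssim\sqrt{d\ell}+\ell^{-\alpha}\sqrt T$. Take $\ell\asymp(T/d)^{1/(2\alpha+1)}\vee T^{4/q}$. ∎

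## APPENDIX C: PROOF OF THEOREM 4.1

(i) Let $m=\lceil T^{2/3}\rceil$, $w_h=(1-h/m)_+$, $v=\operatorname{Var}(X_1^2)$ and $\mu_3=\mathbb EX_1^3$. For an array $x$, extended by zero, define
$$
\phi(x)=\frac2{\sqrt{Tm}}\sum_t\sum_{h\ge1}w_hx_{t,h},\qquad
\psi(x)=\Big\{\frac1m\sum_{k\in\mathbb Z}\Big(\sum_{k<t\le k+m}x_{t,0}\Big)^2\Big\}^{1/2},
$$
and put $\chi(x)=\{\psi(x)^2-Tv\}/\sqrt{Tm}$.

Let $|x|_*$ be either $|x|_{(T)}$ or $\sup|Z^x|$. In both cases,
$$
\Big|\sum_{t\in I}x_{t,0}\Big|\le C|x|_*,\qquad \Big|\sum_t\sum_{h\ge1}w_hx_{t,h}\Big|\le Cm|x|_* .
$$
For the first norm, use summation by parts. For the second, note that $\sum_{t\le k}x_{t,0}=2Z^x(k,\pi)$. The weighted sum equals $\int_0^\pi2\sum_{h\ge1}w_h\cos(h\lambda)\,Z^x(T,d\lambda)$. The integrand is the Fejér kernel minus one, whose supremum and total variation are $O(m)$.

Thus $\phi$ has Lipschitz constant $O(\sqrt{m/T})$, and the seminorm $\psi$ has Lipschitz constant $O(\sqrt{T/m})$. Let $g$ clip real numbers to $[-b,b]$, for a constant $b$ chosen below. On $z\ge0$, the map $z\mapsto g\{(z^2-Tv)/\sqrt{Tm}\}$ is constant beyond $\sqrt{(v+b)T}$, so its Lipschitz constant is $O(m^{-1/2})$. It follows that
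$$
f(x)=g(\phi(x))\,g(\chi(x))
$$
has Lipschitz constant $O(\sqrt{m/T}+\sqrt T/m)=O(T^{-1/6})$. Moreover, $f$ is odd.

At the array $Y$ we have
$$
\phi(Y)=\frac2{\sqrt{Tm}}\sum_{s<t}w_{t-s}X_sX_t,\qquad
\chi(Y)=\frac1{\sqrt{Tm}}\Big\{2\sum_{s<t}w_{t-s}Y_{s,0}Y_{t,0}+\sum_t(Y_{t,0}^2-v)\Big\}.
$$
Therefore
$$
\mathbb E\,\phi(Y)\chi(Y)=\frac{4\mu_3^2}{Tm}\sum_{s<t}w_{t-s}^2\longrightarrow\frac43\mu_3^2 .
$$
Orthogonality bounds $\|\chi(Y)\|_2$, and two applications of Burkholder's inequality bound $\|\phi(Y)\|_4$. So both factors are tight and their product is uniformly integrable. For a large fixed $b$ and all large $T$, we get $\mathbb Ef(Y)\ge\mu_3^2$.

On the other hand, $\mathbb Ef(W-\mathbb EW)=0$ by symmetry. Hence $\mathbb E|Y-W+\mathbb EW|_*\ge cT^{1/6}$. Since $|\mathbb EW|_*\le\mathbb E|Y-W|_*$, part (i) follows.

(ii) Let $X_t=\pm T^{1/q}/2$ with probability $1/(2T)$ each, and $X_t=0$ otherwise. Then (2.1) holds. The variable $4T^{-2/q}\sum_tY_{t,0}$ converges in Wasserstein distance to a centered Poisson variable with parameter one. The normal laws, including point masses, form a closed set that does not contain this limit. So the distance to that set stays bounded away from zero.

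(iii) Let $2X_t$ be a uniformly chosen row of a $p\times p$ Hadamard matrix, multiplied by an independent sign. The vector
$$
y=\Big(\frac{4}{\sqrt{M-h}}\sum_{t\in I}Y^{ij}_{t,h}\Big)_{i,j,\ h\in H}
$$
has $dm$ uncorrelated coordinates of variance one, and it takes at most $(2p)^M$ values. Its Gaussian counterpart $z$ is standard normal. Projecting $z$ on the line through $y$ gives
$$
|z-y|\ge|z|-\max_{y'}|z^\top y'|/|y'|,
$$
where the maximum is over the nonzero possible values of $y$. Hence
$$
\mathbb E|z-y|\ge\sqrt{dm/2}-C\sqrt{M\log(2p)}\ge\sqrt{dm}/2 .
$$
By Parseval's identity, the supremum in (iii) is at least $|z-y|/(4\sqrt{2dm})$. ∎

## APPENDIX D: PROOFS FOR SECTION 5

**PROOF OF THEOREM 5.1.** We keep the notation of Appendix B. Let $\check X_t=\mathbb E(X_t\mid\eta_{k(t)})$. On $J_k$, its $i$th coordinate agrees with $\xi_{\{k\},i}$. Let $\bar X_{ti}$ agree there with $\bar\xi_{\{k\},i}$. For a sequence $x$, let $Y^*(x)$ be the bootstrap array formed from $x$, and let $Y^\circ(x)$ be the same array with all multipliers equal to one.

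The relevant tiles have $|I|,|H|\ge\ell$, so each meets at most $C|I||H|/\ell^2$ pairs of blocks. One pair $(k',k)$ contributes at most
$$
CL^2\,|x\mathbf 1_{J_{k'}}|_\sharp\,|y\mathbf 1_{J_k}|_\sharp \tag{D.1}
$$
in modulus to $\sum_{t\in I}\sum_{h\in H}x_{t-h}y_te^{-\iota h\theta}$. This follows by writing the restrictions to $I$ and $H$ with Dirichlet kernels, whose $L^1$ norms are $O(L)$.

For a centered Gaussian array, the expected seminorm is $\lesssim$ the largest standard deviation of a relevant tile, by the frequency grid of Step 1. We pass from $Y$ to $Y^*(X)$ in four steps.

*From $Y$ to $W$.* Since $|x|_{n,m_0}\le n^{-1/2}|x|_{(n)}$, Theorem 3.1 bounds the cost by $(d/n)^{1/4}+(d/n)^{1/2}T^{2/q}$, up to logarithms. This is at most $2\sqrt{d\ell/n}+\ell^{-1/2}$.

*From $W$ to the Gaussian counterpart of $Y^\circ(\bar X)$.* Use the expansion in the proof of Lemma 6.1. Passing from $Y$ to $Y^\circ(\check X)$ removes all diagonal terms. By (A.2), their normalized sum has standard deviation at most $C|H|^{-1/2}$.

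An off-diagonal term is removed only if $h<4\ell$, or if one of its factors starts before its own block. For fixed $s,s'$, this affects a fraction at most $4\ell/|H|+3(s+s')/\ell$ of the tile. So (A.1) gives
$$
\|\{Y-Y^\circ(\check X)\}(\tau)\|_2\le C\big(\sqrt{\ell/m_0}+\ell^{-1/2}\big).
$$
Orthogonality of different block pairs, (D.1) and (B.5) give $\|\{Y^\circ(\check X)-Y^\circ(\bar X)\}(\tau)\|_2\lesssim\sqrt{\ell/T}$. Take the two Gaussian counterparts jointly Gaussian, with the joint covariance of $Y$ and $Y^\circ(\bar X)$.

*From that Gaussian array to $Y^*(\bar X)$.* The parts of $I$ in its two incomplete end blocks have normalized standard deviation $\lesssim\sqrt{\ell/|I|}\le\sqrt{\ell/n}$. This follows from (D.1) for both arrays, conditionally on $\eta$ for the second.

The rest of $I$ is a union of blocks and is handled by the coordinates (B.2). For $Y^\circ(\bar X)$ these coordinates form a sum $\sum_SU_S$ over far two-point sets. It satisfies (S) and the bound on $\sum\gamma_S^2$ in (B.6). Call its covariance $\Sigma$.

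Given $\eta$, the same coordinates of $Y^*(\bar X)$ are Gaussian with covariance
$$
\sum_SU_SU_S^\top=\Sigma+Q,\qquad Q=\sum_S\sum_{\emptyset\ne A\subset S}\Pi_A(U_SU_S^\top).
$$
Here $\operatorname{dist}(A,S)=0$, so the argument of Step 5 applies to $Q$. By (6.2), this step costs $\lesssim\beta/\sqrt n\lesssim\sqrt{d\ell/n}$.

*From $Y^*(\bar X)$ to $Y^*(X)$.* Let $\zeta=\max_i|X_{\cdot i}-\bar X_{\cdot i}|_\sharp$, over the coordinates occurring in $\mathcal E$. Burkholder's inequality gives
$$
\Big\|\sum_{t\in J_k}(X_{ti}-\check X_{ti})e^{\iota t\theta}\Big\|_q\le C\sum_s\sqrt s\,\delta_{s,q,i}\le C .
$$
By Step 2, $|\xi_{\nu,i}-\bar\xi_{\nu,i}|_\sharp$ has $q$-norm at most $C(\ell^{2/q}+\kappa e^{-L/q})\lesssim\ell^{2/q}$. Take maxima over coordinates and blocks, and in the first bound also over grid frequencies. This gives
$$
\|\zeta\|_q\lesssim(dT\ell)^{1/q}\le T^{2/q}.
$$
Use the same multipliers in both arrays. By (D.1), their difference at a tile has conditional standard deviation $\lesssim\zeta(\zeta+\kappa)/\ell$. The expected cost is therefore $\lesssim T^{2/q}/\sqrt\ell$.

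Adding the four costs proves (5.1). ∎

**PROOF OF COROLLARY 5.2.** Put $\delta=\sqrt{\rho_T/\epsilon}$. Outside an event of probability $\delta$, the conditional Wasserstein distance is at most $\epsilon\delta$. On that set, Markov's inequality shows that the distribution functions $F_0$ of $\phi(Y)$ and $F_*$ of $\phi(Y^*)$ satisfy
$$
F_0(z-\epsilon)-\delta\le F_*(z)\le F_0(z+\epsilon)+\delta\qquad\text{for all }z .
$$
So $\hat c+\epsilon$ is at least the $(1-\gamma-\delta)$-quantile of $F_0$, and $\hat c-\epsilon$ is at most its $(1-\gamma+\delta)$-quantile. These quantiles are nonrandom, and both claims follow. If a level falls outside $(0,1)$, the corresponding claim is trivial. ∎
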